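# Periodic Diffusion LMS Without the Small Step-Size Approximation: Monotonicity of a Weighted Excess Error and Optimal Scheduling Over Reversible Networks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In periodic diffusion least-mean-squares (LMS), the nodes of a network combine their estimates once every $p$ adaptations. Lee, Kong, Song, and Kim showed that a small step-size approximation of the steady-state mean-square deviation (MSD) is nondecreasing in $p$. They assumed a common regressor covariance, a common step-size, and doubly stochastic weights. We remove the approximation and these three restrictions for a suitably weighted, period-averaged excess mean-square error (EMSE). The result needs independent data, a strongly connected network, and nodes that are mean-square stable on their own. Non-Gaussian regressors need one further explicit step-size bound. For reversible weights, we also prove that period $p$ minimizes this error among all data-independent schedules of communication rate at most $1/p$. For the exact MSD, in the setting of Lee et al. and under an explicit step-size bound, we prove monotonicity up to a network-independent factor $1-O(\mu)$, and we show that this order is sharp. The factor is exactly one for identically distributed isotropic regressors and equal noise variances, throughout the stability range of a single node.

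**INDEX TERMS** Adaptive networks, periodic diffusion LMS, local updates, exact mean-square analysis, communication scheduling.

## I. INTRODUCTION

Diffusion strategies estimate a common parameter by alternating local adaptation with averaging among neighbors [2], [3]. Averaging consumes communication, so it is natural to perform it less often. The data-reserved periodic diffusion LMS (DR-PDLMS) algorithm of Lee, Kong, Song, and Kim [1] processes every measurement but combines only once per $p$ measurements.

The main theorem of [1, Eq. (67)] states that a longer period cannot lower the steady-state network MSD. It is proved for an approximate MSD in which the fourth-order fluctuations of the regressors are discarded. It requires the same regressor covariance and step-size at all nodes, and a doubly stochastic combination matrix. It also compares periodic schedules only with each other.

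This paper studies the exact recursion, under the usual independence assumptions on the data. The choice of error measure turns out to matter. The MSD, which is read just after a combination, need not be monotone in $p$. A weighted EMSE averaged over the whole period is monotone under much weaker hypotheses than those of [1]. The contributions are as follows.

- **Heterogeneous networks (Theorem 1).** The weighted EMSE (4) is nondecreasing in $p$ on every strongly connected network. Covariances, noise variances, and step-sizes may all differ across nodes. For Gaussian regressors it suffices that each node be mean-square stable on its own. For other regressors we also require $\mu_k\lambda_{\max}(R_k)\le 1/2$.
- **Arbitrary schedules (Theorem 2).** If the combination matrix is also reversible, no data-independent schedule of rate at most $1/p$ has a smaller long-run weighted EMSE than period $p$.
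- **Exact MSD (Theorem 3).** In the setting of [1], the true MSD is monotone up to a factor $(1-\varepsilon)^2$, provided that an explicit, network-independent quantity $\varepsilon=O(\mu)$ is below one. It is exactly monotone for identically distributed isotropic regressors, equal noise variances, and individually stable nodes.
- **Limits (Section VII).** Exact MSD monotonicity can fail with unequal noise variances or unequal regressor powers, at arbitrarily small step-sizes. The weights in Theorem 1 cannot be dropped.

We also give an exact version of the link-noise comparison of [1] for isotropic regressors (Proposition 1).

Section II reviews earlier work. Sections III and IV give the model and the algorithm. Section V derives the exact steady state, Section VI proves the comparisons, and Section VII presents the counterexamples.

*Notation:* The superscript $*$ denotes conjugate transposition, $\mathbb 1$ the all-ones vector, and $\rho(\cdot)$ the spectral radius. Hermitian matrices (real symmetric matrices, if the data are real) form a real inner-product space with $\langle X,Y\rangle=\operatorname{Tr}(XY)$ and $\|X\|^2=\langle X,X\rangle$. Norms and adjoints of linear maps on matrices refer to this space. The symbol $\preceq$ denotes the semidefinite order, both for matrices and for self-adjoint maps.

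## II. RELATED WORK

The closest result is that of [1], which builds on the comparison methods of [3]. Periodic diffusion is also a form of decentralized stochastic gradient descent with local updates. Koloskova et al. [4] give general convergence bounds for such methods. Rizk, Yuan, and Sayed [5] derive a small step-size MSD expression with local updates and partial participation. Versini, Mangold, and Dieuleveut [6] expand the stationary bias and variance of decentralized stochastic gradient descent to first order in the step-size. Bounds and expansions of these kinds do not order the exact errors of two periods at a given step-size.

Communication schedules are often designed by minimizing an upper bound on the error [7], [8]. In particular, Ren, Michelusi, and Larsson [9] show that a nearly equal allocation of consensus rounds minimizes such a bound for decentralized gradient descent. Theorem 2 instead concerns the actual error on each problem instance.

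Our tools have several sources. Viewing the LMS covariance update as a self-adjoint map is standard; see Défossez and Bach [10]. Discounting, operators of the form $(I+\mathcal C)(I-\mathcal C)^{-1}$, and the splitting into self-adjoint and skew parts come from comparisons of asymptotic variances of Markov chains [11]–[13]. Andrieu's theorem [13], that alternating two reversible kernels is at least as good as choosing between them at random, is an analogue of Theorem 2. Our proof of that theorem uses a storage function in the sense of Willems [14]. To our knowledge, Theorems 1–3 are new.

## III. PROBLEM FORMULATION

At time $i$, node $k\in\{1,\dots,N\}$ observes a $1\times M$ regressor $u_{k,i}$ and the scalar

$$d_k(i)=u_{k,i}w^o+v_k(i),\tag{1}$$

where $w^o$ is unknown. We write $R_k=\mathrm E\,u_{k,i}^*u_{k,i}$ and $\sigma_k^2=\mathrm E|v_k(i)|^2$.

The combination matrix $A=[a_{l,k}]$ is nonnegative, and its columns sum to one. Throughout, we assume that there is a vector $\pi$ with positive entries such that $A\pi=\pi$. Every strongly connected network has one. If $A$ is doubly stochastic, we take $\pi=\mathbb 1$.

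We call $A$ *reversible* if $a_{l,k}\pi_k=a_{k,l}\pi_l$ for all $k,l$. The Metropolis, uniform averaging, and Hastings rules on undirected graphs are reversible.

## IV. DATA-RESERVED PERIODIC DIFFUSION LMS

At each time $i$ divisible by $p$, the algorithm of [1] sets $\psi^{(0)}_{k,i}=w_{k,i-p}$ and computes

$$
\begin{aligned}
\psi^{(m)}_{k,i}&=\psi^{(m-1)}_{k,i}+\mu_k u^*_{k,i-p+m}\big(d_k(i-p+m)-u_{k,i-p+m}\psi^{(m-1)}_{k,i}\big),\quad m=1,\dots,p,\\
w_{k,i}&=\sum_l a_{l,k}\psi^{(p)}_{l,i},
\end{aligned}\tag{2}
$$

with step-sizes $\mu_k>0$ and deterministic initial estimates. The estimate $w_{k,i}$ is held until the next update. A tilde denotes an error, as in $\tilde w=w^o-w$. With limits taken along update times, define

$$
\mathrm{MSD}(p)=\lim_{i\to\infty}\frac1N\sum_k\mathrm E\|\tilde w_{k,i}\|^2,\qquad
\mathrm{EMSE}_k(p)=\lim_{i\to\infty}\frac1p\sum_{m=1}^p\mathrm E\big|u_{k,i-p+m}\tilde\psi^{(m-1)}_{k,i}\big|^2 .\tag{3}
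$$

The MSD is the quantity compared in [1]. The EMSE in (3) averages the a priori errors of all $p$ adaptations, whereas [1] evaluates its EMSE at the held estimate. Both reduce to the usual EMSE when $p=1$. Ours is also the long-run prediction error when each adaptation in (2) is run as soon as its measurement arrives.

The weighted network EMSE is

$$J(p)=\sum_{k=1}^N\pi_k^2\mu_k^2\sigma_k^2\,\mathrm{EMSE}_k(p).\tag{4}$$

Two cases are familiar:

- If $A$ is doubly stochastic and $\mu_k\sigma_k$ is constant, $J$ is proportional to the unweighted network EMSE, whatever the $R_k$.
- With a common step-size and the Hastings rule of [15], $\pi_k\propto\sigma_k^{-2}$. Then $J$ is proportional to the total misadjustment $\sum_k\mathrm{EMSE}_k/\sigma_k^2$.

## V. MEAN-SQUARE PERFORMANCE ANALYSIS

### A. ASSUMPTIONS AND MATRICES

The first two assumptions hold throughout the paper.

*Assumption 1:* The regressors are independent over nodes and time. At each node they are identically distributed over time and have finite fourth moments.

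*Assumption 2:* The noises have zero mean, are independent over nodes and time, and are independent of the regressors.

Let $B_k=I-\mu_kR_k$, and define the self-adjoint map

$$\mathcal F_k(X)=\mathrm E\big[(I-\mu_ku_{k,i}^*u_{k,i})X(I-\mu_ku_{k,i}^*u_{k,i})\big].$$

Node $k$ is mean-square stable on its own if $\rho(\mathcal F_k)<1$. The next assumption, used for Theorems 1 and 2, allows equality and therefore admits singular $R_k$.

*Assumption 3:* For every $k$, $\rho(\mathcal F_k)\le1$, and at least one of the following holds:

1. $u_{k,i}$ is zero-mean Gaussian (circular, if the data are complex);
2. $\mu_k\lambda_{\max}(R_k)\le 1/2$.

### B. EXACT VARIANCE RELATION

Multiply the current error of node $k$ by $\sqrt{\pi_k}$, stack these vectors into $x$, and let $X=\mathrm E\,xx^*$, with $M\times M$ blocks $X_{kl}$. By Assumptions 1 and 2, one adaptation maps $X$ to $\mathcal LX+Q$, where

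$$
(\mathcal LX)_{kl}=\begin{cases}\mathcal F_k(X_{kk}),&k=l,\\ B_kX_{kl}B_l,&k\ne l,\end{cases}
\qquad Q=\operatorname{diag}\{\pi_k\mu_k^2\sigma_k^2R_k\}.\tag{5}
$$

One combination maps $X$ to

$$\mathcal CX=\hat AX\hat A^T,\qquad \hat A=(\Pi^{1/2}A^T\Pi^{-1/2})\otimes I_M,\quad \Pi=\operatorname{diag}\{\pi_k\}.\tag{6}$$

Both $\mathcal L$ and $\mathcal C$ preserve positive semidefiniteness, and $\mathcal L$ is self-adjoint.

### C. STABILITY

Period $p$ is called *stable* if $\rho(\mathcal C\mathcal L^p)<1$.

*Lemma 1:*

(a) We have $\|\mathcal C\|\le1$, and $\operatorname{Tr}(\mathcal CX)\le\operatorname{Tr}X$ for $X\succeq0$. If $A$ is reversible, $\mathcal C$ is self-adjoint.

(b) Under Assumption 3, $0\preceq\mathcal L\preceq I$.

(c) Under Assumption 3, either every period is stable or none is. Every period is stable if, in addition, $\rho(\mathcal F_k)<1$ for all $k$.

(d) If $\mathcal F_k(I)\prec I$ for all $k$, every period is stable.

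*Proof:* See Appendix A.

### D. STEADY-STATE BEHAVIOR

For a stable period, the steady-state covariance $m$ adaptations after a combination is $X^{(m)}$, where

$$X^{(0)}=(I-\mathcal C\mathcal L^p)^{-1}\mathcal C\sum_{m=0}^{p-1}\mathcal L^mQ,\qquad X^{(m+1)}=\mathcal LX^{(m)}+Q.\tag{7}$$

Definition (4) becomes

$$J(p)=\frac1p\sum_{m=0}^{p-1}\langle Q,X^{(m)}\rangle.\tag{8}$$

The same matrix $Q$ thus drives the recursion and measures its output. This is the reason for the weights in (4).

We will use the *discounted system*, in which $(\mathcal L,\mathcal C)$ is replaced by $(\gamma\mathcal L,\gamma\mathcal C)$ with $0<\gamma<1$. For a stable period, the value defined by (7) and (8) is continuous as $\gamma\uparrow1$.

*Lemma 2:* Suppose that $0\preceq\mathcal L\prec I$ and $\|\mathcal C\|<1$. Put

$$P=(I-\mathcal L)^{-1}Q,\qquad \mathcal H_p=(I+\mathcal L^p)(I-\mathcal L^p)^{-1},\qquad\mathcal K=(I+\mathcal C)(I-\mathcal C)^{-1}.$$

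Then

$$J(p)=\langle Q,P\rangle-\frac2p\big\langle P,(\mathcal H_p+\mathcal K)^{-1}P\big\rangle.\tag{9}$$

*Proof:* Let $Y=P-X^{(0)}$. Since $P=\mathcal LP+Q$, we have $X^{(m)}=P-\mathcal L^mY$. The relation $X^{(0)}=\mathcal CX^{(p)}$ gives $Y=(I-\mathcal C\mathcal L^p)^{-1}(I-\mathcal C)P$. Because $\mathcal L$ is self-adjoint and $Q=(I-\mathcal L)P$, (8) becomes

$$J(p)=\langle Q,P\rangle-\frac1p\big\langle P,(I-\mathcal L^p)(I-\mathcal C\mathcal L^p)^{-1}(I-\mathcal C)P\big\rangle.$$

Now $I-\mathcal C\mathcal L^p=(I-\mathcal C)+\mathcal C(I-\mathcal L^p)$. The inverse of the map in the last inner product is therefore

$$(I-\mathcal L^p)^{-1}+(I-\mathcal C)^{-1}\mathcal C=\tfrac12(\mathcal H_p+\mathcal K).\qquad\blacksquare$$

## VI. PERFORMANCE COMPARISON

### A. EFFECT OF THE PERIOD ON THE WEIGHTED EMSE

**Theorem 1:** *Let Assumptions 1–3 hold, and let period $1$ be stable, as it is whenever every node is mean-square stable on its own. Then every period is stable, and*

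$$J(p_1)\ge J(p_2)\qquad\text{for all }p_1>p_2\ge1.$$

*Proof:* Stability follows from Lemma 1(c). By continuity it suffices to treat the discounted system, to which Lemma 2 applies.

Split $\mathcal K=\mathcal K_s+\mathcal K_a$ into its self-adjoint and skew-adjoint parts. For $X=(I-\mathcal C)Y\ne0$,

$$\langle X,\mathcal KX\rangle=\|Y\|^2-\|\mathcal CY\|^2>0.$$

Hence $\mathcal K_s\succ0$, and $\mathcal S_p:=\mathcal H_p+\mathcal K_s\succ0$.

The self-adjoint part of $(\mathcal S_p+\mathcal K_a)^{-1}$ is

$$(\mathcal S_p+\mathcal K_a)^{-1}\mathcal S_p(\mathcal S_p-\mathcal K_a)^{-1}=(\mathcal S_p+\mathcal K_a^*\mathcal S_p^{-1}\mathcal K_a)^{-1}.$$

Only this part contributes to the quadratic form in (9). Thus

$$J(p)=\langle Q,P\rangle-2\langle P,\mathcal Z_p^{-1}P\rangle,\qquad
\mathcal Z_p=p\,\mathcal S_p+\mathcal K_a^*(\mathcal S_p/p)^{-1}\mathcal K_a.\tag{10}$$

Write an eigenvalue of $\mathcal L$ as $e^{-2t}$ with $t\in(0,\infty]$. The corresponding eigenvalue of $\mathcal H_p$ is $\coth(pt)$. As functions of $p$, $\coth(pt)$ is nonincreasing and $p\coth(pt)$ is increasing.

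Since $\mathcal K_s\succ0$, it follows that $p\,\mathcal S_p$ increases and $\mathcal S_p/p$ decreases in the semidefinite order. Inversion reverses this order, so both terms of $\mathcal Z_p$ are nondecreasing. Therefore $\mathcal Z_p^{-1}$ is nonincreasing, and (10) proves the claim. $\blacksquare$

### B. COMPARISON WITH ARBITRARY SCHEDULES

A *schedule* is a sequence $\delta_1,\delta_2,\ldots\in\{0,1\}$. All nodes adapt at every step, and the whole network combines after step $i$ exactly when $\delta_i=1$. The schedule may be random, but it must be independent of the data. The matrix $A$ and the step-sizes stay fixed.

Let $X_i$ be the covariance after step $i$ and its combination, if any. Then $\langle Q,X_i\rangle$ is the a priori error of the next step, weighted as in (4).

**Theorem 2:** *Under the hypotheses of Theorem 1, let $A$ be reversible and let $p\ge1$ be an integer. Every schedule with $\limsup_{n}n^{-1}\mathrm E\sum_{i=1}^n\delta_i\le1/p$ satisfies*

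$$\liminf_{n\to\infty}\frac1n\sum_{i=0}^{n-1}\langle Q,X_i\rangle\ge J(p).$$

*The schedule of period $p$ attains equality.*

*Proof:* The equality case is (8). Since $\mathcal L$ and $\mathcal C$ preserve positive semidefiniteness, discounting and setting $X_0=0$ can only decrease each $X_i$. It therefore suffices to prove the bound for the discounted system with $X_0=0$, and then let $\gamma\uparrow1$. We first fix a realization of the schedule.

*Step 1: an elementary inequality.* For a self-adjoint map $\mathcal S$ with $\|\mathcal S\|<1$ and any $U,Y$,

$$2\langle U,Y-\mathcal SY\rangle-\tfrac12\big(\|Y\|^2-\|\mathcal SY\|^2\big)\le2\big\langle U,(I-\mathcal S)(I+\mathcal S)^{-1}U\big\rangle.\tag{11}$$

This follows by diagonalizing $\mathcal S$, because the maximum over $y$ of $2u(1-s)y-\frac12(1-s^2)y^2$ is $2u^2(1-s)/(1+s)$.

We will apply (11) with

$$U=\mathcal H_p(\mathcal H_p+\mathcal K)^{-1}P,\qquad V=\mathcal K(\mathcal H_p+\mathcal K)^{-1}P,$$

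which satisfy $U+V=P$. Put $h(q)=\langle U,\mathcal H_q^{-1}U\rangle$ for real $q>0$, and $c=\langle V,\mathcal K^{-1}V\rangle\ge0$. Then

$$h(p)+c=\langle P,(\mathcal H_p+\mathcal K)^{-1}P\rangle.\tag{12}$$

*Step 2: one block.* Cut the first $n$ steps after each combination. This gives $\nu\le1+\sum_{i\le n}\delta_i$ blocks, with lengths $q_j\ge1$ summing to $n$. We may end the last block with a combination, since this does not change $X_0,\dots,X_{n-1}$.

Let $P-Y_j$ be the covariance at the start of block $j$, and let $Y_j'=\mathcal L^{q_j}Y_j$. Then $P-Y_{j+1}=\mathcal C(P-Y_j')$. As in the proof of Lemma 2,

$$\Delta_n:=n\langle Q,P\rangle-\sum_{i=0}^{n-1}\langle Q,X_i\rangle=\sum_{j=1}^{\nu}\langle P,Y_j-Y_j'\rangle.\tag{13}$$

Apply (11) to $(\mathcal L^{q_j},U,Y_j)$ and, using reversibility, to $(\mathcal C,V,P-Y_j')$. After the norms in the second application are expanded, the two inequalities read

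$$
\begin{aligned}
2\langle U,Y_j-Y_j'\rangle-\tfrac12\big(\|Y_j\|^2-\|Y_j'\|^2\big)&\le2h(q_j),\\
\langle V-U,Y_{j+1}-Y_j'\rangle-\tfrac12\big(\|Y_j'\|^2-\|Y_{j+1}\|^2\big)&\le2c.
\end{aligned}
$$

With $\Psi(Y)=\frac12\|Y\|^2+\langle V-U,Y\rangle$, their sum is

$$\langle P,Y_j-Y_j'\rangle+\Psi(Y_{j+1})-\Psi(Y_j)\le2h(q_j)+2c.\tag{14}$$

*Step 3: all blocks.* The function $h$ is a nonnegative combination of functions $\tanh(qt)$ with $t\in(0,\infty]$. It is therefore nonnegative and concave on $(0,\infty)$. This gives $h(q)\le h(p)+h'(p)(q-p)$, and letting $q\downarrow0$ gives $h(p)-ph'(p)\ge0$.

The function $\Psi$ is bounded below, and $Y_1=P$. Summing (14) thus yields

$$\Delta_n\le c_0+2nh'(p)+2\nu\big(h(p)-ph'(p)+c\big),$$

where $c_0$ depends on neither $n$ nor the schedule. The coefficient of $\nu$ is nonnegative. Averaging over the schedule and using its rate, we obtain

$$\limsup_{n\to\infty}\frac{\mathrm E\,\Delta_n}{n}\le\frac2p\big(h(p)+c\big).$$

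By (9), (12), and (13), this is the claim. $\blacksquare$

For example, under these hypotheses, neither combining with probability $1/p$ at each step nor combining in bursts at the same average rate improves on period $p$.

### C. EFFECT OF THE PERIOD ON THE NETWORK MSD

We now adopt the setting of [1]:

$$A\text{ is doubly stochastic},\qquad R_k=R\succ0,\qquad\mu_k=\mu,\qquad \mu\lambda<2,\tag{15}$$

where $\lambda=\lambda_{\max}(R)$. With $B=I-\mu R$,

$$\mathcal F_k(X)=BXB+\mu^2\mathcal N_k(X),\qquad\mathcal N_k(X)=\mathrm E\big[(u_{k,i}^*u_{k,i}-R)X(u_{k,i}^*u_{k,i}-R)\big].$$

Discarding $\mathcal N_k$ gives the approximation of [1, Eq. (61)]:

$$\mathrm{MSD}_0(p)=\frac{\mu^2}N\sum_{k}\sigma_k^2\sum_{n\ge0}\big\|(A^T)^{\lfloor n/p\rfloor+1}e_k\big\|^2\operatorname{Tr}(RB^{2n}),\tag{16}$$

where $e_k$ is the $k$th unit vector. The theorem of [1] states that $\mathrm{MSD}_0$ is nondecreasing in $p$. This holds because $A^T$ does not increase Euclidean norms.

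Choose $\kappa\ge0$ such that $\mathcal N_k(X)\preceq\kappa\operatorname{Tr}(RX)R$ for all $k$ and all $X\succeq0$. Such a constant exists because $R\succ0$. One can take $\kappa=1$ for circular Gaussian regressors and $\kappa=2$ for real Gaussian regressors. Set

$$\varepsilon=\frac{\kappa M\mu\lambda}{2-\mu\lambda}.$$

Call a regressor $u$ *isotropic* if $\mathrm E\,u^*u=rI$ with $r>0$ and $\mathrm E\,\|u\|^2u^*u=\xi I$. Regressors with independent, identically distributed zero-mean entries are examples. For an isotropic regressor put

$$\alpha=(1-\mu r)^2,\qquad\beta=1-2\mu r+\mu^2\xi.\tag{17}$$

Since $\mathrm E(u^*u)^2\succeq r^2I$, we have $\alpha\le\beta$. Also $\mathcal F_k(I)=\beta I$, so a single node is mean-square stable exactly when $\beta<1$.

Exact monotonicity will rest on the following lemma. Here $\operatorname{Diag}G$ is the diagonal part of $G$.

*Lemma 3:* Let $A$ be doubly stochastic and $z,\theta\in[0,1)$. The equations

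$$G=A^T\big(zG+(1-z)\Phi\big)A,\qquad\Phi=\theta\operatorname{Diag}G+(1-\theta)I\tag{18}$$

have a unique solution, and $\operatorname{Tr}G$ is nonincreasing in each of $z$ and $\theta$.

*Proof:* See Appendix B.

**Theorem 3:** *Let Assumptions 1 and 2 and condition (15) hold, and let $p_1>p_2\ge1$.*

*(a) If $\varepsilon<1$, every period is stable and, for arbitrary noise variances,*

$$\mathrm{MSD}_0(p)\le\mathrm{MSD}(p)\le(1-\varepsilon)^{-2}\,\mathrm{MSD}_0(p).\tag{19}$$

*Consequently, $\mathrm{MSD}(p_1)\ge(1-\varepsilon)^2\,\mathrm{MSD}(p_2)$.*

*(b) If the regressors are isotropic with common $r$ and $\xi$, the noise variances are equal, and $\beta<1$, then every period is stable and $\mathrm{MSD}(p_1)\ge\mathrm{MSD}(p_2)$.*

*Proof of (a):* Since $\varepsilon<1$,

$$\mathcal F_k(I)\preceq I-\mu(2-\mu\lambda-\kappa\mu\operatorname{Tr}R)R\prec I.$$

Lemma 1(d) gives stability. Moreover, $\mathcal F_k$ does not increase the trace of a positive semidefinite matrix.

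In steady state, regard $\mu^2\mathcal N_k(X^{(m)}_{kk})$ as an additional input to the approximate recursion. This input is positive semidefinite, which proves the lower bound in (19).

For the upper bound, fix $k$ and write $X_{kk}^{(m)}=\mathcal F_k^m(X^{(0)}_{kk})+P_m$, where $P_m=\mu^2\sigma_k^2\sum_{j<m}\mathcal F_k^j(R)$. With $\tau=\sigma_k^2+\kappa\lambda\operatorname{Tr}P_m$,

$$P_m\preceq P_{m+1}\preceq BP_mB+\mu^2\tau R.$$

Iterating this inequality at fixed $m$ gives $P_m\preceq\mu\tau(2I-\mu R)^{-1}$. Hence $\kappa\lambda\operatorname{Tr}P_m\le\varepsilon\tau$, and so $\tau\le\sigma_k^2/(1-\varepsilon)$.

At every step of the period, the total input at node $k$ therefore obeys

$$\mu^2\sigma_k^2R+\mu^2\mathcal N_k(X_{kk}^{(m)})\preceq\mu^2\hat\sigma_k^2R,\qquad
\hat\sigma_k^2=\frac{\sigma_k^2}{1-\varepsilon}+\kappa\lambda\operatorname{Tr}X^{(0)}_{kk}.$$

It follows that $\mathrm{MSD}(p)$ is at most (16) evaluated at the variances $\hat\sigma_k^2$. The coefficient of each variance in (16) is at most $\mu M/(N(2-\mu\lambda))$. Thus

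$$\mathrm{MSD}(p)\le\frac{\mathrm{MSD}_0(p)}{1-\varepsilon}+\varepsilon\,\mathrm{MSD}(p),$$

which proves (19). The last assertion follows from the monotonicity of $\mathrm{MSD}_0$.

*Proof of (b):* Lemma 1(d) gives stability. We may assume that the common noise variance $\sigma^2$ is positive. Let $s=\mu^2\sigma^2Mr/(1-\beta)$, the MSD of an isolated node, and put $G_{kl}=\operatorname{Tr}X^{(0)}_{kl}/s$.

By (5), $p$ adaptations multiply the off-diagonal entries of $G$ by $\alpha^p$ and send $G_{kk}$ to $\beta^pG_{kk}+1-\beta^p$. Hence $G$ solves (18) with

$$z=\alpha^p,\qquad1-\theta=\frac{1-\beta^p}{1-\alpha^p}=\frac{1-\beta}{1-\alpha}\cdot\frac{\sum_{m<p}\beta^m}{\sum_{m<p}\alpha^m}.$$

The last ratio is nondecreasing in $p$, because $\beta^p\alpha^m\ge\alpha^p\beta^m$ for $m<p$. So both $z$ and $\theta$ are nonincreasing in $p$. By Lemma 3, $\mathrm{MSD}(p)=s\operatorname{Tr}G/N$ is nondecreasing. $\blacksquare$

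### D. NOISY COMMUNICATION CONDITION

As in [1], suppose that each combination adds at node $k$ a zero-mean noise of covariance $\sigma_{\psi,k}^2I$, independent over nodes and time and independent of the data. Let $S(p)$ be the resulting increase in the network MSD. Lee et al. [1, Eq. (74)] show under (15) that the small step-size approximation of $S(p)$ is nonincreasing. For isotropic regressors this holds exactly, and for heterogeneous nodes.

*Proposition 1:* Let $A$ be as in Section III. Let each node have isotropic regressors, with its own parameters $\mu_k,r_k,\beta_k$ in (17), where $\mu_kr_k\le1$ and $\beta_k<1$. Then $S(p)$ is nonincreasing in $p$.

*Proof:* Every period is stable by Lemma 1(d). Consider the $N\times N$ matrix of expected inner products of the unscaled errors. The linear part of one period acts on it by $\mathcal M_p(G)=A^T[\Gamma_{kl}^pG_{kl}]A$, where $\Gamma_{kk}=\beta_k$ and $\Gamma_{kl}=(1-\mu_kr_k)(1-\mu_lr_l)$ for $k\neq l$. Therefore

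$$S(p)=\frac MN\sum_{j\ge0}\operatorname{Tr}\mathcal M_p^j\big(\operatorname{diag}\{\sigma_{\psi,k}^2\}\big).$$

Each term is a polynomial with nonnegative coefficients in the numbers $\Gamma_{kl}^p$. Since $0\le\Gamma_{kl}<1$, each term is nonincreasing in $p$. $\blacksquare$

## VII. COUNTEREXAMPLES

### A. UNEQUAL NOISE VARIANCES

We show that the factor in Theorem 3(a) cannot be removed. Take $N=2n$ nodes $(j,\pm)$, with $j$ modulo $n\ge4$. At a combination, node $(j,\pm)$ copies the estimate of $(j-1,\pm)$, except at $j=1$ and $j=2$. At those two positions, both nodes take the average of $(j-1,+)$ and $(j-1,-)$. The matrix $A$ is doubly stochastic.

Use a common step-size and identically distributed isotropic regressors with $\alpha<\beta<1$. Let only node $(0,+)$ have measurement noise, and let $s$ be its MSD in isolation. Write $y=\beta^p$ and $z=\alpha^p$.

The noise of one period creates an error of mean square $s(1-y)$. Relative to this amount, its total mean square over the network is:

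- $1/2$ after the first combination;
- $y^{j-2}(y+z)/4$ after the $j$th combination, for $2\le j\le n$;
- at most $y^{j-1}$ after the $j$th combination, for $j>n$.

The errors created in different periods are uncorrelated. Summing them gives

$$\left|\frac{N\,\mathrm{MSD}(p)}s-\left(\frac12-\frac{\beta^p-\alpha^p}4\right)\right|\le\beta^{n-1}.\tag{20}$$

For all small $\mu$ we have $\alpha+\beta>1$, so $\beta^2-\alpha^2>\beta-\alpha$. Then $\mathrm{MSD}(2)<\mathrm{MSD}(1)$ for large $n$. By continuity, this strict inequality persists when every node is given a small positive self-weight and noise variance. The conclusion of [1], although correct for (16), thus fails for the exact MSD.

The order of the factor is also sharp. For white circular Gaussian regressors, with $\kappa=1$, we have $\beta-\alpha=\varepsilon(1-\alpha)$. Let $\mu\to0$, take $p=\lceil1/(1-\alpha)\rceil$, and let $n$ grow fast enough that $\beta^{n-1}=o(\varepsilon)$. Then $\beta^p-\alpha^p=(1+o(1))\varepsilon/e$ and $\beta-\alpha=o(\varepsilon)$. By (20),

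$$\frac{\mathrm{MSD}(p)}{\mathrm{MSD}(1)}=1-\frac{\varepsilon}{2e}+o(\varepsilon).$$

### B. UNEQUAL REGRESSOR POWERS

Let $N=2$, $M=1$, and $a_{l,k}=1/2$. Let $u_{k,i}=\pm\sqrt{r_k}$ with equal probabilities, and use a common step-size. Put $x_k=(1-\mu r_k)^p$ and $s_k=\mu\sigma_k^2/(2-\mu r_k)$. The two nodes agree after each combination, so

$$\mathrm{MSD}(p)=\frac{s_1(1-x_1^2)+s_2(1-x_2^2)}{4-(x_1+x_2)^2}.\tag{21}$$

Take $\sigma_1=\sigma_2=\sigma>0$ and any positive $r_1\ne r_2$. As $\mu\to0$, we have $4\,\mathrm{MSD}(1)/(\mu\sigma^2)\to1$. If instead $\mu p\to t>0$, then

$$\frac{4\,\mathrm{MSD}(p)}{\mu\sigma^2}\to1-\frac{(e^{-r_1t}-e^{-r_2t})^2}{4-(e^{-r_1t}+e^{-r_2t})^2}<1.$$

MSD monotonicity therefore fails at leading order for heterogeneous nodes. This is why Theorem 1 uses a different error measure.

### C. UNWEIGHTED EMSE

In the same two-node network, take $\sigma_2=0$ and $\mu r_2=1/2$. Let $r_1\to0$ with $\eta=\mu^2\sigma_1^2r_1>0$ fixed. Assumption 3 holds, and $\mathrm{EMSE}_1(p)\to0$. By (21),

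$$\mathrm{EMSE}_1(p)+\mathrm{EMSE}_2(p)\to\frac{r_2\eta\sum_{m<p}4^{-m}}{4-(1+2^{-p})^2}.$$

The limit is $\frac47r_2\eta$ for $p=1$ and the smaller value $\frac{20}{39}r_2\eta$ for $p=2$. Thus the weights in (4) cannot in general be replaced by equal weights.

## VIII. DISCUSSION AND CONCLUSIONS

Under Assumptions 1–3, a longer period never lowers the weighted, period-averaged EMSE of a stable network, however heterogeneous its nodes. If the combination matrix is reversible, period $p$ is also optimal for this error among data-independent schedules of rate at most $1/p$.

The MSD is more delicate. In the setting of [1], with $\varepsilon<1$, it is monotone up to a factor $1-O(\mu)$ whose order cannot be improved. It is exactly monotone under the isotropy and equal-noise conditions of Theorem 3(b).

Three cases are not settled here: exact MSD monotonicity for colored regressors with equal noise variances, exact MSD monotonicity for symmetric $A$ with unequal noise variances, and Theorem 2 for nonreversible $A$.

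## APPENDIX A
## PROOF OF LEMMA 1

(a) Jensen's inequality and $A\pi=\pi$ give, for any vectors $y_l$,

$$\sum_k\pi_k\Big\|\sum_la_{l,k}y_l\Big\|^2\le\sum_{k,l}\pi_ka_{l,k}\|y_l\|^2=\sum_l\pi_l\|y_l\|^2.$$

So $\hat A$ has spectral norm at most one, which yields both bounds. Reversibility makes $\hat A$ symmetric, and hence $\mathcal C$ self-adjoint.

(b) The map $\mathcal L$ acts separately on the blocks in (5). Each $\mathcal F_k$ is self-adjoint with $\rho(\mathcal F_k)\le1$, so $\mathcal F_k\preceq I$. Also $B_k\preceq I$. It remains to show that $\mathcal F_k\succeq0$ and $B_k\succeq0$.

If $\mu_k\lambda_{\max}(R_k)\le1/2$, then $B_k\succeq0$ and

$$\langle X,\mathcal F_kX\rangle=\|X\|^2-2\mu_k\operatorname{Tr}(R_kX^2)+\mu_k^2\,\mathrm E(u_{k,i}Xu_{k,i}^*)^2\ge0.$$

For Gaussian regressors, the fourth-moment formula gives

$$\mathcal F_k(X)=B_kXB_k+\mu_k^2\big(\operatorname{Tr}(R_kX)R_k+\zeta R_kXR_k\big),\tag{22}$$

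with $\zeta=0$ in the circular case and $\zeta=1$ in the real case. Let $e$ be a unit eigenvector of $R_k$ with eigenvalue $\ell$. Testing $\mathcal F_k\preceq I$ on $ee^*$ gives $(1-\mu_k\ell)^2+\mu_k^2\ell^2\le1$, so $\mu_k\ell\le1$. Hence $B_k\succeq0$, and each of the three maps in (22) is positive semidefinite.

(c) By (a) and (b), $\|\mathcal C\mathcal L^p\|\le1$. Suppose that $\mathcal C\mathcal L^pX=\omega X$ with $|\omega|=1$ and $X\ne0$ in the complexified space. Then $\|\mathcal L^pX\|=\|X\|$, which by (b) forces $\mathcal LX=X$. Consequently $\mathcal C\mathcal L^qX=\omega X$ for every $q$, and no period is stable.

If $\rho(\mathcal F_k)<1$, then $R_k\succ0$, because a null vector $e$ of $R_k$ would give $\mathcal F_k(ee^*)=ee^*$. If this holds for every $k$, then $\|\mathcal L\|<1$ and every period is stable.

(d) There is $b<1$ such that $\operatorname{Tr}(\mathcal LX)=\sum_k\operatorname{Tr}(\mathcal F_k(I)X_{kk})\le b\operatorname{Tr}X$ for all $X\succeq0$. By (a), $(\mathcal C\mathcal L^p)^jX\to0$ for all such $X$, and these matrices span the space. $\blacksquare$

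## APPENDIX B
## PROOF OF LEMMA 3

*Solution of (18).* Define $\mathcal C_0(X)=A^TXA$ and

$$\mathcal T=(1-z)\mathcal C_0(I-z\mathcal C_0)^{-1}=\sum_{j\ge1}(1-z)z^{j-1}\mathcal C_0^j.$$

The first equation in (18) says that $G=\mathcal T\Phi$. Let $g$ and $\phi$ be the vectors of diagonal entries of $G$ and $\Phi$. Then

$$g=W\phi,\qquad\phi=\theta g+(1-\theta)\mathbb 1,\qquad W_{kl}=\sum_{j\ge1}(1-z)z^{j-1}\big[(A^j)_{lk}\big]^2.$$

The matrix $W$ is nonnegative, with row and column sums at most one. Hence $\phi=(1-\theta)(I-\theta W)^{-1}\mathbb 1$ is uniquely determined and nonnegative. It follows that $G$ is unique, positive semidefinite, and entrywise nonnegative.

*Dependence on $\theta$.* The sequence $m_n=\mathbb 1^TW^n\mathbb 1$ is nonincreasing. Therefore

$$f:=\operatorname{Tr}G=(1-\theta)\sum_{n\ge1}\theta^{n-1}m_n=m_1-\sum_{n\ge1}\theta^n(m_n-m_{n+1})\tag{23}$$

is nonincreasing in $\theta$.

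*Dependence on $z$.* A bar denotes the quantity obtained by replacing $A$ with $A^T$. Then $\bar{\mathcal T}=\mathcal T^*$ and $\bar W=W^T$, and (23) gives $\bar f=f$.

Direct differentiation gives $\partial_z\mathcal T=-\mathcal T(I-\mathcal T)/(1-z)$. Also $\partial_zg=(I-\theta W)^{-1}(\partial_zW)\phi$. Thus

$$\partial_zf=\frac{\bar\phi^T(\partial_zW)\phi}{1-\theta}=\frac{\langle\bar\Phi,(\partial_z\mathcal T)\Phi\rangle}{1-\theta}=-\frac{\langle\bar G,\Phi-G\rangle}{(1-\theta)(1-z)}.\tag{24}$$

It remains to prove that $\langle\bar G,G\rangle\le\langle\bar G,\Phi\rangle$.

Since $0\le G_{kl}\le(g_k+g_l)/2$, we have $\|G\|^2\le g^TG\mathbb 1$. Since $A\mathbb 1=\mathbb 1$, we have $G\mathbb 1=D\phi$, where $D=\sum_{j\ge1}(1-z)z^{j-1}(A^T)^j$ is doubly stochastic. Therefore

$$\|G\|^2\le\theta g^TDg+(1-\theta)f\le\theta\|g\|^2+(1-\theta)f.$$

The same bound holds for $\bar G$ and $\bar g$. Moreover, $\|G-\bar G\|^2\ge\|g-\bar g\|^2\ge\theta\|g-\bar g\|^2$. Combining these three bounds,

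$$
\begin{aligned}
2\langle\bar G,G\rangle&=\|G\|^2+\|\bar G\|^2-\|G-\bar G\|^2\\
&\le2\theta\,\bar g^Tg+2(1-\theta)f=2\bar g^T\phi=2\langle\bar G,\Phi\rangle.
\end{aligned}
$$

By (24), $\partial_zf\le0$. $\blacksquare$

## REFERENCES

[1] J.-W. Lee, J.-T. Kong, W.-J. Song, and S.-E. Kim, "Data-reserved periodic diffusion LMS with low communication cost over networks," *IEEE Access*, vol. 6, 2018, doi: 10.1109/ACCESS.2018.2872719.

[2] F. S. Cattivelli and A. H. Sayed, "Diffusion LMS strategies for distributed estimation," *IEEE Trans. Signal Process.*, vol. 58, no. 3, pp. 1035–1048, 2010.

[3] A. H. Sayed, "Diffusion adaptation over networks," in *Academic Press Library in Signal Processing*, vol. 3, 2014, pp. 323–454.

[4] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," in *Proc. ICML*, 2020.

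[5] E. Rizk, K. Yuan, and A. H. Sayed, "Diffusion learning with partial agent participation and local updates," arXiv:2505.11307, 2025.

[6] L. Versini, P. Mangold, and A. Dieuleveut, "Tight analysis of decentralized SGD: A Markov chain perspective," arXiv:2601.07021, 2026.

[7] J. Wang and G. Joshi, "Adaptive communication strategies to achieve the best error-runtime trade-off in local-update SGD," arXiv:1810.08313, 2018.

[8] A. Spiridonoff, A. Olshevsky, and I. Ch. Paschalidis, "Communication-efficient SGD: From local SGD to one-shot averaging," arXiv:2106.04759, 2021.

[9] S. Ren, N. Michelusi, and E. G. Larsson, "Budget-constrained multi-consensus decentralized gradient descent," arXiv:2610.08508, 2026.

[10] A. Défossez and F. Bach, "Constant step size least-mean-square: Bias-variance trade-offs and optimal sampling distributions," arXiv:1412.0156, 2014.

[11] L. Tierney, "A note on Metropolis–Hastings kernels for general state spaces," *Ann. Appl. Probab.*, vol. 8, no. 1, pp. 1–9, 1998.

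[12] F. Maire, R. Douc, and J. Olsson, "Comparison of asymptotic variances of inhomogeneous Markov chains with application to Markov chain Monte Carlo methods," *Ann. Statist.*, vol. 42, no. 4, 2014, arXiv:1307.3719.

[13] C. Andrieu, "On random- and systematic-scan samplers," *Biometrika*, vol. 103, no. 3, 2016; preprint version arXiv:1504.03467.

[14] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Arch. Ration. Mech. Anal.*, vol. 45, pp. 321–351, 1972.

[15] X. Zhao and A. H. Sayed, "Performance limits for distributed estimation over LMS adaptive networks," *IEEE Trans. Signal Process.*, vol. 60, no. 10, 2012, arXiv:1206.3728.
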